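# A FINITE-SAMPLE HIGH-DIMENSIONAL NEWEY–POWELL TEST VIA RESPONSE RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We test whether a given covariate affects the error scale in a high-dimensional linear model. The test adds Gaussian noise to the response, fits several expectile regressions, and computes one canonical correlation. Suppose the covariate is conditionally Gaussian, with constant variance and a mean that is known or can be projected out. Then the level is guaranteed in finite samples, for every fitting algorithm, error law and coefficient vector. We obtain the power at each coordinate with an explicit error bound. This strengthens the averaged limit of Zhou and Zou (2023) for independent Gaussian covariates and corrects its noncentrality. Under a posterior concentration condition, suitable scores attain the local maximin power over all tests. For a completely unknown Gaussian covariance, we locate the sharp sample size threshold for consistent testing.

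## 1. Introduction

Regressions with more covariates than observations are common in economics, and constant error variance is seldom plausible in them. We consider the model of Koenker and Bassett (1982) and Newey and Powell (1987),

$$Y_i=X_i\beta_0+(1+X_i\gamma_0)\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with $\beta_0,\gamma_0\in\mathbb R^p$, and the hypotheses $H_{0,j}:\gamma_{0,j}=0$. The Newey–Powell test compares expectile regressions at different levels, whose slopes agree under homoscedasticity.

Zhou and Zou (2023) carried this test to the regime $n/p\to\delta\in(0,1]$ by approximate message passing (AMP). Write $\Pi_k(\lambda)$ for the power of the level-$\alpha$ chi-square test with $k$ degrees of freedom and noncentrality $\lambda$. Their main result, Theorem 2, states that the fraction of rejected hypotheses converges to

$$\mathbb E\,\Pi_1\{\Gamma_0^2(u_{\tau_1}-u_{\tau_2})^2/v\}.\tag{1.2}$$

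Here $\Gamma_0$ has the limiting empirical law of $\gamma_0$, $u_\tau$ is the $\tau$th expectile of the error, and $v$ is the variance of a contrast of two debiased estimators. The theorem assumes the *standard Gaussian design*, with independent $N(0,1/n)$ entries. Being an average, it gives no guarantee for any particular hypothesis. The authors leave open dependent covariates, the use of more than two levels, and the optimal choice of levels.

The closest later work is Zhou, Venkataramanan and Zou (2026). They find the empirical distribution of the unpenalized Huber estimator under heteroscedasticity when $n>p$, including its displacement along $\gamma_0$, and suggest a global test with a heuristic calibration. Coordinatewise normality with correlated Gaussian designs is available for homoscedastic and single-index models (Bellec, Shen and Zhang, 2022; Bellec, 2022; Celentano, Montanari and Wei, 2023). Li and Yao (2019) and Shinkyu (2022) give asymptotic tests of the global null. Conditional randomization tests (Candès et al., 2018; Liu et al., 2022) are valid in finite samples, but their null requires $\beta_{0,j}=\gamma_{0,j}=0$. In our problem $\beta_{0,j}$ is an unknown nuisance. Ding, Feller and Miratrix (2016) handle a similar nuisance in experiments by maximizing a p-value over a confidence interval.

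We remove the nuisance with a single randomized fit and prove the following.

1. The test has level $\alpha$ for every $n$, $p$ and $j$, with dependent covariates and without sparsity (Theorem 1).
2. Its power at each coordinate is given, with an explicit remainder, for any number of levels and any algorithm. The limit extends to non-Gaussian covariates (Theorem 2).
3. With two levels it is asymptotically equivalent to the debiased contrast computed from the same responses. The constants $u_\tau$ in (1.2) must in general be replaced (Theorem 3).
4. Suitable combinations of expectile scores are asymptotically maximin among all tests against local alternatives (Theorem 4).
5. With unrestricted unknown covariance, the threshold for consistent testing is $p$ observed covariate vectors (Theorem 5).

Several ingredients are borrowed. Splitting Gaussian variables by added noise is used by Tian and Taylor (2018) and Rasines and Young (2023), and estimating a divergence by added noise by Ramani, Blu and Unser (2008). The smallest-root statistic goes back to Anderson and Rubin (1949), and our bound on it follows the idea of Guggenberger et al. (2012). Conditioning away the parameters of the design is due to Huang and Janson (2020). Katsevich and Ramdas (2022) showed that two conditional moments suffice asymptotically for testing conditional independence.

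Section 2 sets up the model, and Section 3 contains the randomization and the main lemma. Section 4 gives the test and its power. Section 5 treats unknown covariance, and Section 6 concludes. Appendices A, B and C hold the assumptions, proofs and auxiliary lemmas.

## 2. Heteroscedastic linear regression

Fix $j$, a level $\alpha\in(0,1)$ and an integer $K\ge2$. Besides the $n$ complete observations, we allow $N-n\ge0$ covariate vectors without responses. Let $x\in\mathbb R^N$ be column $j$ of the design and $X_{-j}$ the other columns. Vectors and matrices indexed by $1,\dots,n$ are padded with zeros when needed. Products, quotients and roots of vectors are entrywise.

**(A1)** $x=\mu+s\zeta/\sqrt n$, where $\mu$ is a function of $X_{-j}$, $s>0$ is a possibly unknown constant, and $\zeta\sim N(0,I_N)$ is independent of $(X_{-j},\varepsilon)$.

**(A2)** $H$ is an orthogonal projection of nonrandom rank $r\ge K+2$, computed from $X_{-j}$, such that $H\mu$ is known.

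The law of $(X_{-j},\varepsilon)$ is unrestricted. There are three main cases.

- If $\mu$ is known, take $N=n$ and $H=I$. This covers every centered Gaussian design with known nonsingular covariance. For the standard Gaussian design we always make this choice, with $\mu=0$ and $s=1$.
- If $\mu$ is an unknown linear combination of a few known columns, let $H$ project them out. This covers a Gaussian autoregressive design with unknown correlation.
- If $\mu$ is an unknown linear combination of all other columns and $N\ge p+K+1$, let $H$ project them all out.

Put $b=s\beta_{0,j}$ and $g=s\gamma_{0,j}$. Then (1.1) reads

$$Y_i=W_i+(b+g\varepsilon_i)\zeta_i/\sqrt n,\tag{2.1}$$

where $W$ is a function of $(X_{-j},\varepsilon)$. The null hypothesis is $g=0$.

### 2.1 Expectile regression under heteroscedasticity

The expectile loss is $\rho_\tau(z)=|\tau-1\{z\le0\}|z^2$, with derivative $\psi_\tau$. Given levels $\tau_k$, fixed intercepts $u_k$ and finite convex penalties $\mathrm{pen}_k$, for which the minima below exist, define

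$$\hat\beta_k(y)\in\arg\min_\beta\sum_{i\le n}\rho_{\tau_k}(y_i-u_k-X_{i,-j}\beta)+\mathrm{pen}_k(\beta),$$

$$F_k(y)=\big(\psi_{\tau_k}\{y_i-u_k-X_{i,-j}\hat\beta_k(y)\}\big)_{i\le n}.\tag{2.2}$$

Column $j$ is left out of the fit. Each score map $F_k$ is 2-Lipschitz by Lemma 3.

## 3. Response randomization for expectile regression

### 3.1 The randomized fit

**Step 1. Randomize.** Choose $\eta>0$, draw $\xi\sim N(0,I_N)$ independently of everything else, and set $\tilde Y_i=Y_i+\eta\xi_i$ for $i\le n$.

**Step 2. Fit.** Compute a matrix $F=(F_1,\dots,F_K)\in\mathbb R^{n\times K}$ as any measurable function of $(\tilde Y,X_{-j})$.

**Step 3. Orthonormalize.** Let $O\in\mathbb R^{N\times K}$ be an orthonormal basis of the column space of $HF$, and put $P=OO^\top$. If $HF$ has rank below $K$, complete the basis within the range of $H$ by a fixed measurable rule.

The main choice in Step 2 is (2.2) at $y=\tilde Y$. AMP scores, estimated intercepts, cross-validated penalties and data-driven levels are also allowed.

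### 3.2 Exact analysis for multiple estimators

Put $h=\eta\sqrt n$ and

$$a=O^\top\xi/h,\qquad c=O^\top(\varepsilon\xi)/h,\qquad \Lambda=\operatorname{dist}(c,\mathbb Ra).\tag{3.1}$$

The vectors $a$ and $c$ measure how the scores respond to changes of location and of scale.

**Lemma 1.** *Assume (A1) and (A2). Define*

$$t=(b+g\varepsilon)/h,\qquad U=\xi+t\zeta,\qquad \omega=(\zeta-t\xi)/\sqrt{1+t^2},$$

*and let $\mathcal G=\sigma(X_{-j},\varepsilon,U)$. Then $\tilde Y$ and $O$ are $\mathcal G$-measurable, $\omega\sim N(0,I_N)$ is independent of $\mathcal G$, and*

$$O^\top\zeta=ba+gc+O^\top(\sqrt{1+t^2}\,\omega),\qquad \xi=\frac{U}{1+t^2}-\frac{t\,\omega}{\sqrt{1+t^2}}.\tag{3.2}$$

Thus the nuisance $b$ shifts $O^\top\zeta$ along $a$. This direction is observed, because the analyst generated $\xi$.

## 4. Heteroscedasticity test

Let $Z=(H(x-\mu),H\xi)\in\mathbb R^{N\times2}$ and define

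$$T_j=r\min_{\theta\in\mathbb R^2\setminus\{0\}}\frac{\|PZ\theta\|^2}{\|Z\theta\|^2}.\tag{4.1}$$

When $HF$ has full rank, this is $r$ times the smaller squared canonical correlation between $Z$ and $HF$. We reject $H_{0,j}$ when $T_j>c_\alpha$, where $c_\alpha/r$ is the upper $\alpha$ quantile of $\mathrm{Beta}\{(K-1)/2,(r-K-1)/2\}$.

**Theorem 1 (Size).** *Under (A1), (A2) and $H_{0,j}$, we have $\Pr(T_j>c_\alpha)\le\alpha$ for every $n$, $p$, $\eta$, $\beta_0$, $\gamma_{0,-j}$ and every rule in Step 2.*

This holds at every level. If the assumptions hold for each $j$, Bonferroni's correction therefore controls the familywise error over all $p$ hypotheses and gives a valid global test.

For the power, put $\Delta_n=(1+|b|+\|\varepsilon\|_\infty)/h$. Call a sequence of problems *regular* if $r\to\infty$, $g$ is bounded, $\Delta_n=o_P(1)$ and $\|a\|^{-1}+\|c\|=O_P(1)$. We also consider a non-Gaussian version of (A1).

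**(A1′)** As (A1), except that, given $(X_{-j},\varepsilon)$, the $\zeta_i$ are independent with mean 0, variance 1 and $\mathbb Ee^{2|\zeta_i|}$ bounded by a fixed constant.

**Theorem 2 (Power).** *Assume (A2), and use any rule in Step 2.*

*(a) Assume (A1). For numbers $M\ge\max(1,|g|)$ and $\Delta>0$, put $d=\Delta^2+r^{-1/2}$ and $\mathcal E=\{\Delta_n\le\Delta,\ \|a\|\ge1/M,\ \|c\|\le M\}$. Then*

$$\big|\Pr(T_j>c_\alpha)-\mathbb E\,\Pi_{K-1}(g^2\Lambda^2)\big|\le C\,d\log(2+1/d)+2\Pr(\mathcal E^c),\tag{4.2}$$

*where $C$ depends only on $K$, $M$ and $\alpha$. In particular, the left side tends to zero along every regular sequence.*

*(b) Under (A1′), the left side tends to zero along every regular sequence with $N^{1/4}\Delta_n=o_P(1)$ and $\max_iP_{ii}=o_P(1)$.*

The constant $C$ involves neither $p$ nor the dependence in the design. Taking $g=0$ shows that the size tends to exactly $\alpha$.

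Suppose $\eta$ is fixed, $r\asymp n$, $g$ is bounded, $b=o(\sqrt n)$, and the errors are i.i.d. with finite variance. Then regularity only requires the observed number $\|a\|$ to stay away from zero. With six moments and $|b|\le n^{1/4}$, one can take $\Delta\asymp n^{-1/4}$. The remainder is then $O(n^{-1/2}\log n)$, apart from the probability that the bounds on $a$ and $c$ fail.

### 4.1 Comparison with the debiased contrast

For Lipschitz scores, let $J_k$ be the Jacobian of $F_k$ at $\tilde Y$, which exists almost surely. Set

$$\Sigma=F^\top HF/n,\qquad \kappa_k=\frac1n\sum_i(HJ_k)_{ii},\qquad \nu_k=\frac1n\sum_i\varepsilon_i(HJ_k)_{ii}.$$

**(A3)** For a constant $M$, each $F_k$ is $M$-Lipschitz in $\tilde Y$, and $\|F_k\|^2+\|\varepsilon\|^2=O_P(n)$. With probability tending to one, the observed numbers $\lambda_{\min}(\Sigma)$ and $\min_k\kappa_k$ are at least $1/M$.

**Theorem 3.** *Assume (A1)–(A3), $n,r\to\infty$, $\eta\le1$, $\Delta_n=o_P(1)$, and that $g$ is bounded.*

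*(a) The sequence is regular, and*

$$\Lambda^2=\min_{z\in\mathbb R}(\nu-z\kappa)^\top\Sigma^{-1}(\nu-z\kappa)+o_P(1).\tag{4.3}$$

*(b) Suppose also that the design is standard Gaussian, $b$ is bounded, $K=2$, and the scores are (2.2) with fixed penalties $\lambda_k\|\cdot\|_1$. Let $\beta_k^*$ and $F_k^*$ be the estimator and score vector from fitting $\tilde Y$ on all $p$ columns. For any $\hat\kappa_k=\kappa_k+o_P(1)$, put $G_k=F_k^*/\hat\kappa_k$ and $\tilde\beta_{k,j}=\beta^*_{k,j}+x^\top G_k$. Then*

$$T_j=\frac{(\tilde\beta_{1,j}-\tilde\beta_{2,j})^2}{\|G_1-G_2\|^2/n}+o_P(1),\qquad \Lambda^2=\frac{(\nu_1/\kappa_1-\nu_2/\kappa_2)^2}{\|G_1-G_2\|^2/n}+o_P(1).$$

The first ratio has the form of the squared statistic of Zhou and Zou at an AMP fixed point. Theorems 2 and 3 thus give a coordinatewise version of (1.2), with $u_{\tau_k}$ replaced by the weighted error average $\nu_k/\kappa_k$. This ratio is the counterpart of the displacement found by Zhou, Venkataramanan and Zou (2026).

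**Remark 1.** Formula (1.2) rests on the assertion that the debiased AMP iterates are centered at $\beta_0+u_\tau\gamma_0$. This fails already at the first iterate, $\tilde\beta=X^\top G(Y)$. There $G$ has slopes $w_-$ and $w_+$ on the two sides of $u_\tau$. Their ratio $w_+/w_-$ lies between 1 and $\tau/(1-\tau)$, and the population normalization is $\mathbb EG'(Y_1)=1$. For centered errors, Stein's identity gives

$$\mathbb E\tilde\beta_j=\beta_{0,j}+\gamma_{0,j}(w_+-w_-)\,\mathbb E[\varepsilon_11\{Y_1>u_\tau\}].$$

Take $\beta_0\perp\gamma_0$ with $\|\gamma_0\|^2=n$ and $\|\beta_0\|^2=nA^2$. Then $X_1\beta_0$ is independent of $(X_1\gamma_0,\varepsilon_1)$ and has density at most $1/(A\sqrt{2\pi})$. Hence the last expectation is at most $\mathbb E\varepsilon_1^2/A$ in absolute value. The multiplier of $\gamma_{0,j}$ is therefore $O(1/A)$ uniformly in $n$, whereas $u_\tau$ is a nonzero constant for $\tau\ne1/2$.

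### 4.2 Optimal choice of scores

Consider the standard Gaussian design and local alternatives, $\|\gamma_0\|=O(1)$. Let $\beta=\beta_{0,-j}$ be drawn from a prior with finite second moment, which may depend on $n$. Power is averaged over this prior.

**(A4)** The errors are i.i.d., independent of the design and of $\beta$, with mean zero and finite sixth moment. Their density $f$ is positive and twice continuously differentiable, and $\int\{(1+z^2)f'(z)^2+f''(z)^2\}/f(z)\,dz<\infty$.

**(A5)** There is $\rho\ge0$ with the following property. For every sequence $n'\le n$ with $n'/n\to1$, two independent posterior draws $\beta^1,\beta^2$, given $n'$ observations of $Y_i=X_{i,-j}\beta+\varepsilon_i$, satisfy $\|\beta^1-\beta^2\|^2/n\to2\rho^2$ in $L^1$.

The number $\rho^2$ is the limiting Bayes excess prediction error. Assumption (A5) holds with $\rho=0$ if some estimator based on $n/2$ observations has squared-error risk $o(n)$.

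It also holds when $n/p\to\delta$, for almost every $\delta$, if the errors are Gaussian and the entries of $\sqrt{(p-1)/n}\,\beta$ are i.i.d. from a fixed bounded law. Indeed, Barbier et al. (2019, Section 2.2) show that $|\beta^{1\top}\beta^2|/n$ converges in probability to a constant. Their formula for the minimum mean squared error gives the same limit for $\mathbb E\beta^{1\top}\beta^2/n$, so the absolute value can be dropped.

Let $\ell_1=-f'/f$ and $\ell_2(z)=-1-zf'(z)/f(z)$. With $Z_0\sim N(0,1)$ independent of $\varepsilon_1$, define

$$R=\varepsilon_1+\rho Z_0,\qquad m_k(R)=\mathbb E[\ell_k(\varepsilon_1)\mid R],\qquad I(\rho)=\min_z\mathbb E\{m_2(R)-z\,m_1(R)\}^2.$$

Denote the minimizer by $z_*$. For $N(0,\sigma^2)$ errors, $z_*=0$ and $I(\rho)=2\sigma^4/(\sigma^2+\rho^2)^2$.

**Theorem 4 (Optimality).** *Assume (A4) and (A5). Fix $g>0$ and $B\ge g\max(1,|z_*|)$, and let*

$$\Theta=\{(\beta_{0,j},\gamma_0):\ |\beta_{0,j}|\le B,\ \|\gamma_0\|\le B,\ |\gamma_{0,j}|=g\}.$$

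*(a) Any tests $\mathcal T_n$ with asymptotic level $\alpha$ at $(\beta_{0,j},\gamma_0)=(0,0)$ satisfy*

$$\limsup_n\,\inf_\Theta\,\mathbb E\mathcal T_n\le\Pi_1\{g^2I(\rho)\}.$$

*(b) With $K=2$ and $\eta=n^{-1/3}$, there are scores for which the power of (4.1) converges to $\Pi_1\{g^2I(\rho)\}$ uniformly on $\Theta$. Each score is a finite linear combination of expectile scores of cross-fitted residuals.*

The levels and their weights are chosen to approximate $m_1$ and $m_2$. The construction uses $f$ and the prior. By Theorem 1, the level guarantee survives if either is misspecified.

## 5. Decorrelation with unknown covariance

Zhou and Zou suggest preconditioning a correlated design and ask for a supporting theory. We now determine when any procedure can be both valid and consistent over all covariances.

Let the $N$ rows be i.i.d. $N(0,\Omega/n)$, with $\Omega$ positive definite and unknown, so that $s^2=1/(\Omega^{-1})_{jj}$. Let the errors be i.i.d. and independent of the design, with a fixed density, mean zero, variance $\sigma^2$ and finite fourth moment.

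**Theorem 5.** *Let $n,p\to\infty$ and $N/p\to\delta'$.*

*(a) Suppose $\delta'>1$. Let $H$ project out all columns of $X_{-j}$, and take $\eta=1$ and $F=(\tilde Y,\tilde Y^2/2)$. The test has level $\alpha$ for every $\Omega$. If $\beta_0^\top\Omega\beta_0+\gamma_0^\top\Omega\gamma_0\le Mn$, $b=o(\sqrt n)$ and $g$ is fixed, then*

$$\liminf_n\Pr(T_j>c_\alpha)\ge\Pi_1\{c_0g^2(1-1/\delta')^2\},$$

*where $c_0>0$ depends only on $M$ and the error law.*

*(b) Suppose $\delta'<1$. If tests $\mathcal T_n$ have level $\alpha$ for $H_{0,j}$ for all $\Omega$, $\beta_0$ and $\gamma_{0,-j}$, then at $\Omega=I$,*

$$\limsup_n\,\sup_{\beta_0,\gamma_0}\mathbb E\mathcal T_n\le1-(1-\alpha)^2\sqrt{1-\delta'}.$$

For $N=n=p/2$ and $\alpha=0.05$, the limiting power is below $0.37$ however strong the heteroscedasticity. The lower bound uses nearly singular null covariances, so it does not apply to classes with bounded condition number. Bradic, Fan and Zhu (2022) give related negative results for mean coefficients.

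## 6. Concluding Remarks

Randomizing the response makes the direction of the nuisance slope observable. This gives a Newey–Powell test with a finite-sample guarantee at each coordinate, and its power can be derived without state evolution.

The test is randomized and needs separate fits for each coordinate. The noncentrality (4.3) is a random quantity, which we have not reduced to a deterministic recursion. Theorems 1–3 allow dense $\gamma_0$, but optimality is proved only for bounded $\|\gamma_0\|$. The optimal scores use a posterior mean that may be costly to compute. We report no numerical experiments.

# Appendix

## A. Assumptions

Theorems 1 and 2(a) use only the design conditions (A1) and (A2). Theorem 2(b) replaces (A1) by (A1′), and Theorem 3 adds the score condition (A3). Theorem 4 uses the standard Gaussian design, the error condition (A4) and the posterior condition (A5). Theorem 5 uses the setting of Section 5.

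## B. Proofs

### B.1 Proof of Lemma 1

By (2.1), $\tilde Y_i=W_i+\eta U_i$, which gives the measurability. Given $(X_{-j},\varepsilon)$, the pairs $(U_i/\sqrt{1+t_i^2},\omega_i)$ are rotations of the independent standard normal pairs $(\xi_i,\zeta_i)$. This gives the law and the independence of $\omega$.

The first identity in (3.2) follows from $\zeta=t\xi+\sqrt{1+t^2}\,\omega$ and $O^\top(t\xi)=ba+gc$. The second inverts the rotation. ∎

### B.2 Proof of Theorem 1

When $g=0$, all entries of $t$ are equal. Hence the column space of $Z$ is spanned by $HU$ and $H\omega$, which are almost surely linearly independent. Condition on $\mathcal G$. If $PU=0$, then $T_j=0$.

Otherwise, let $P_1$ project onto $\operatorname{range}(P)\cap U^\perp$, which has dimension $K-1$. Let $P_2$ project onto a subspace of $\operatorname{range}(H-P)\cap U^\perp$ of dimension $r-K-1$. Both can be chosen $\mathcal G$-measurable. The vector

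$$y=H\omega-\frac{U^\top P\omega}{\|PU\|^2}HU$$

lies in the column space of $Z$ and satisfies $Py=P_1\omega$ and $P_2y=P_2\omega$. Therefore

$$\frac{T_j}{r}\le\frac{\|Py\|^2}{\|y\|^2}\le\frac{\|P_1\omega\|^2}{\|P_1\omega\|^2+\|P_2\omega\|^2}.$$

By Lemma 1, the two squared norms on the right are conditionally independent $\chi^2_{K-1}$ and $\chi^2_{r-K-1}$ variables. So the right side has the stated beta law. ∎

### B.3 Proof of Theorem 2

**(a)** We may assume that $d$ is small. Put $L=\log(1/d)$ and

$$\bar\xi=U/(1+t^2),\qquad \bar a=O^\top\bar\xi/h,\qquad \bar c=O^\top(\varepsilon\bar\xi)/h,$$

$$G=O^\top\omega,\qquad e=O^\top\{(\sqrt{1+t^2}-1)\omega\}.$$

The vectors $\bar a$ and $\bar c$ are $\mathcal G$-measurable, and $G\sim N(0,I_K)$ is independent of $\mathcal G$. Rescaling a column of $Z$ does not change $T_j$, so take $Z=(H\zeta,H\xi)$.

*Step 1: a good event.* On $\{\Delta_n\le\Delta\}\in\mathcal G$ we have $\|t\|_\infty\le M\Delta$. On this event, by (3.2), the vectors $a-\bar a$, $c-\bar c$ and $e$ are conditionally centered Gaussian with covariance at most $C\Delta^4I_K$. Also $Z^\top Z$ is a $2\times2$ standard Wishart matrix with $r$ degrees of freedom, and $L\le\log r$.

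Gaussian and chi-square tail bounds give an event $\mathcal E'\subset\mathcal E$, with $\Pr(\mathcal E\setminus\mathcal E')\le Cd$, on which

$$\|a-\bar a\|+\|c-\bar c\|+\|e\|+\|Z^\top Z/r-I_2\|\le Cd\sqrt L,\qquad \|G\|\le C\sqrt L.\tag{B.1}$$

*Step 2: reduction to a distance.* Let $A=(O^\top\zeta,O^\top\xi)$ and $D=\operatorname{dist}(O^\top\zeta,\mathbb Ra)$. Then $\det(A^\top A)=\|O^\top\xi\|^2D^2$. The largest eigenvalue of $A^\top A$ lies between $\|O^\top\xi\|^2$ and $\|O^\top\xi\|^2+\|O^\top\zeta\|^2$. On $\mathcal E'$, (3.2) gives

$$\frac{\|O^\top\zeta\|}{\|O^\top\xi\|}\le\frac{|b|\,\|a\|+C\sqrt L}{h\|a\|}\le C\Delta\sqrt L.$$

With (B.1), this yields

$$T_j=\{1+O(dL)\}\lambda_{\min}(A^\top A)=\{1+O(dL)\}D^2\quad\text{on }\mathcal E'.\tag{B.2}$$

*Step 3: the conditional law.* By (3.2), $D=\operatorname{dist}(gc+G+e,\mathbb Ra)$. Define

$$\bar D=\operatorname{dist}(g\bar c+G,\mathbb R\bar a),\qquad \bar\Lambda=\operatorname{dist}(\bar c,\mathbb R\bar a),$$

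using a fixed line if $\bar a=0$. On $\mathcal E'$, the projections onto $\mathbb Ra$ and $\mathbb R\bar a$ differ in norm by at most $Cd\sqrt L$. Hence $|D-\bar D|+|\Lambda-\bar\Lambda|\le CdL$ there. Given $\mathcal G$, the variable $\bar D^2$ is chi-square with $K-1$ degrees of freedom and noncentrality $g^2\bar\Lambda^2$.

Let $q^2$ be the upper $\alpha$ quantile of $\chi^2_{K-1}$, so that $c_\alpha=q^2+O(1/r)$. On $\mathcal E'$, the events $\{T_j>c_\alpha\}$ and $\{\bar D>q\}$ agree unless $|\bar D-q|\le CdL$. This exception has probability $O(dL)$, since it places a shifted standard normal vector in a spherical shell of volume $O(dL)$. Thus

$$|\Pr(T_j>c_\alpha)-\mathbb E\,\Pi_{K-1}(g^2\bar\Lambda^2)|\le\Pr(\mathcal E^c)+CdL.$$

The map $z\mapsto\Pi_{K-1}(z^2)$ is Lipschitz with values in $[0,1]$. Replacing $\bar\Lambda$ by $\Lambda$ therefore costs at most $\Pr(\mathcal E^c)+CdL$, which proves (4.2).

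For a regular sequence, choose $\Delta\to0$ with $\Pr(\Delta_n>\Delta)\to0$, pass to the limit, and then let $M\to\infty$.

**(b)** The matrix $O$ is still $\mathcal G$-measurable. Now put

$$\bar a=O^\top U/h,\quad \bar c=O^\top(\varepsilon U)/h,\quad G=O^\top(\zeta-tU),\quad e=O^\top(t^2\zeta).$$

Then $O^\top\zeta=ba+gc+G+e$, and

$$\|a-\bar a\|+\|c-\bar c\|+\|e\|\le C\Delta_n^2\|\zeta\|=o_P(1).$$

The matrix $Z^\top Z$ has mean $rI_2$ and entries of variance $O(r)$, so $Z^\top Z/r\to I_2$ in probability.

Given $\mathcal G$, the $\zeta_i$ are independent, with their original conditional laws tilted by $\exp(t_iU_iz-t_i^2z^2/2)$. Moreover, $\max_i|t_iU_i|=O_P(\Delta_n\log N)=o_P(1)$.

For $|u|\le1$, $0\le w\le1$ and $k\le4$, the functions $\mathbb E[\zeta_i^ke^{u\zeta_i-w\zeta_i^2}]$ and their derivatives up to order two are uniformly bounded. For $k=0$ they are at least $e^{-1}$, by Jensen's inequality. So the tilted law has mean $u+O(u^2+w)$, variance $1+O(|u|+w)$ and bounded fourth moment. Consequently, with probability tending to one,

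$$\|\mathbb E[G\mid\mathcal G]\|\le C\Delta_n^2\Big\{\sum_i(1+U_i^2)^2\Big\}^{1/2}=o_P(1),$$

and $\operatorname{Cov}(G\mid\mathcal G)=I_K+o_P(1)$.

Lyapunov's condition holds because $\sum_iP_{ii}^2\le K\max_iP_{ii}=o_P(1)$. The conditional law of $G$ thus converges in probability to $N(0,I_K)$ in the bounded Lipschitz metric. Since $\bar D$ is a 1-Lipschitz function of $G$, Steps 2 and 3 apply with $o_P(1)$ remainders. ∎

### B.4 Proof of Theorem 3

**(a)** Condition on $(X,\varepsilon)$, and let $w$ be either the vector of ones or $\varepsilon$. Apply Lemma 2 to $V(\xi)=w\,HF_k(Y+\eta\xi)$. Its divergence is $\eta\sum_iw_i(HJ_k)_{ii}$, and

$$\mathbb E_\xi\|V\|^2+\mathbb E_\xi\|\nabla V\|_F^2\le C\|w\|_\infty^2\{\|F_k(Y)\|^2+n\}=\|w\|^2_\infty O_P(n).$$

Since $\|w\|_\infty/h\le\Delta_n$, we obtain

$$\frac{F_k^\top H(w\xi)}{\eta n}=\frac1n\sum_iw_i(HJ_k)_{ii}+o_P(1).\tag{B.3}$$

In the basis $O=HF\Sigma^{-1/2}/\sqrt n$, this says $a=\Sigma^{-1/2}\kappa+o_P(1)$ and $c=\Sigma^{-1/2}\nu+o_P(1)$. Now $|\nu_k|\le M\|\varepsilon\|_1/n$, and $\Sigma$ and $\Sigma^{-1}$ are $O_P(1)$. Regularity and (4.3) follow.

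**(b)** Put $\Psi_k(z)=x^\top F_k(\tilde Y-zx)$, and let $J_{k,z}$ be the Jacobian at $\tilde Y-zx$. Fix $z$ and condition on $(X_{-j},\varepsilon,\xi)$. Apply Lemma 2 to

$$V(\zeta)=F_k\{W+\eta\xi+(b-z+g\varepsilon)\zeta/\sqrt n\}-F_k(W+\eta\xi).$$

Both terms in the bound of that lemma are at most $4\|b-z+g\varepsilon\|^2/n=O_P(1)$. Hence

$$\Psi_k(z)=x^\top F_k(W+\eta\xi)+\frac1n\sum_i(b-z+g\varepsilon_i)(J_{k,z})_{ii}+o_P(1).$$

Identity (B.3) also holds at $\tilde Y-zx$. Its left side changes by at most $2|z|\,\|x\|\,\|w\xi\|/(\eta n)=o_P(1)$ when $z$ is set to zero. So the second term above is $(b-z)\kappa_k+g\nu_k+o_P(1)$. The first term is conditionally centered normal with variance $O_P(1)$. Thus

$$\Psi_k(0)=O_P(1),\qquad \Psi_k(z)=\Psi_k(0)-z\kappa_k+o_P(1).\tag{B.4}$$

By Lemma 3, $\Psi_k$ is nonincreasing and $2\|x\|^2$-Lipschitz. Hence (B.4) is uniform on compact sets.

Optimality of the full fit gives $F_k^*=F_k(\tilde Y-\beta_{k,j}^*x)$ and $|\Psi_k(\beta^*_{k,j})|\le\lambda_k$. Monotonicity, (B.4) and $\kappa_k\ge1/M$ now imply $\beta^*_{k,j}=O_P(1)$. Therefore

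$$\tilde\beta_{k,j}=x^\top F_k/\kappa_k+o_P(1),\qquad \|F^*_k-F_k\|=O_P(1).$$

Finally, let $\kappa_k'=F_k^\top\xi/(\eta n)=\kappa_k+o_P(1)$. The vector $y=F_1/\kappa_1'-F_2/\kappa_2'$ spans $\operatorname{range}(P)\cap\xi^\perp$, so $D^2=(x^\top y)^2/(\|y\|^2/n)$. The denominator is bounded away from zero by (A3). With (B.2), this proves the first claim. The second is (4.3) for $K=2$. ∎

### B.5 Proof of Theorem 4

**(a)** Consider the two alternatives $(\beta_{0,j},\gamma_{0,j})=\pm g(-z_*,1)$ with $\gamma_{0,-j}=0$. Put $\ell=g(\ell_2-z_*\ell_1)$. All expectations below are under $(\beta_{0,j},\gamma_0)=(0,0)$. By Lemma 4, the likelihood ratios given $\beta$ satisfy

$$\log L_\pm=\pm\zeta^\top\ell(\varepsilon)/\sqrt n-\mathbb E\ell(\varepsilon_1)^2/2+o_P(1).$$

For $y\in\mathbb R^n$, write $E_\pm(y)=\exp\{\pm\zeta^\top y/\sqrt n-\|y\|^2/(2n)\}$. Let $\phi$ be bounded and continuous. The pair $(L_\pm,E_\pm\{\phi(\varepsilon)\})$ converges jointly to a lognormal pair. These variables and their limits have mean one, so they are uniformly integrable. It follows that

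$$\limsup_n\mathbb E|L_\pm-E_\pm\{\phi(\varepsilon)\}|\longrightarrow0\quad\text{as }\phi\to\ell\text{ in }L^2(f).\tag{B.5}$$

Let $\langle\cdot\rangle$ denote expectation under the posterior of $\beta$, with $\varepsilon=Y-X_{-j}\beta$. This posterior does not involve $\zeta$. Put $\bar y=\langle\phi(\varepsilon)\rangle$. For two posterior draws, put $Q=\phi(\varepsilon^1)^\top\phi(\varepsilon^2)/n$. Integrating over $\zeta$ gives

$$\mathbb E\big[\langle E_\pm\{\phi(\varepsilon)\}\rangle-E_\pm(\bar y)\big]^2=\mathbb Ee^{Q}-2\,\mathbb Ee^{\phi(\varepsilon^1)^\top\bar y/n}+\mathbb Ee^{\|\bar y\|^2/n}.$$

By Lemma 5, $Q\to v_\phi:=\mathbb E\{\mathbb E[\phi(\varepsilon_1)\mid R]^2\}$ in $L^2$. The other two exponents are conditional expectations of $Q$, and all three are bounded. So the right side tends to zero.

The variable $\bar L=\{E_+(\bar y)+E_-(\bar y)\}/2$ is bounded in $L^2$ and converges in law to $e^{-v_\phi/2}\cosh(\sqrt{v_\phi}Z_0)$. For every $k\ge0$,

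$$\mathbb E\mathcal T_n\bar L\le k\,\mathbb E\mathcal T_n+\mathbb E(\bar L-k)_+.$$

Taking $k=e^{-v_\phi/2}\cosh\{\sqrt{v_\phi}\,\Phi^{-1}(1-\alpha/2)\}$ gives $\limsup\mathbb E\mathcal T_n\bar L\le\Pi_1(v_\phi)$.

Now let $\phi\to\ell$, so that $v_\phi\to g^2I(\rho)$. By (B.5), the average power at the two alternatives has upper limit at most $\Pi_1\{g^2I(\rho)\}$. Both alternatives lie in $\Theta$.

**(b)** *Step 1: the scores.* Integration by parts gives

$$\mathbb E\phi'(R)=\mathbb E\phi(R)m_1(R),\qquad \mathbb E\varepsilon_1\phi'(R)=\mathbb E\phi(R)m_2(R)\tag{B.6}$$

for Lipschitz or quadratic $\phi$. The choices $\phi(z)=1,z,z^2$ show that $m_1$ and $m_2$ are centered and linearly independent. Approximate them in $L^2$ of the law of $R$ by bounded, centered, continuous, piecewise linear functions $\phi_1,\phi_2$ with finitely many knots, none at zero.

Every $u\ne0$ is an expectile of $R$ at some level $\tau\neq1/2$, and

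$$\psi_\tau(z-u)=2(1-\tau)(z-u)+2(2\tau-1)(z-u)_+.$$

Subtracting multiples of these centered functions removes the knots of $\phi_k$ and leaves a multiple of $\psi_{1/2}(z)=z$. Thus $\phi_k$ is a finite combination of expectile scores.

Split the rows into $\lceil\log n\rceil$ nearly equal folds. For fold $l$, let $\hat\beta^{(l)}$ be the posterior mean for the model in (A5), evaluated on $(\tilde Y,X_{-j})$ outside that fold. For $i$ in fold $l$, put $\hat R_i=\tilde Y_i-X_{i,-j}\hat\beta^{(l)}$ and $F_{ik}=\phi_k(\hat R_i)$.

*Step 2: the prediction error.* If $\beta_{0,j}$, $\gamma_0$ and $\eta$ are zero, then (A5) and (C.1) show that the average over folds of

$$\min\{1,\ |\,\|\beta-\hat\beta^{(l)}\|^2/n-\rho^2|\}$$

tends to zero in probability. By Lemma 4, along any sequence in $\Theta$ and with $\eta=n^{-1/3}$, the law of $(\beta,X,\tilde Y)$ is contiguous to that null law. So the convergence persists.

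*Step 3: the noncentrality.* Given $\beta$ and the other folds, the rows of a fold are i.i.d. If the prediction error of the fold tends to $\rho^2$, then $(\varepsilon_i,\hat R_i)$ converges in conditional law to $(\varepsilon_1,R)$.

By Stein's identity, $\xi_iF_{ik}/\eta$ and $\varepsilon_i\xi_iF_{ik}/\eta$ have the same conditional means as $\phi_k'(\hat R_i)$ and $\varepsilon_i\phi_k'(\hat R_i)$. These means are bounded, and they converge because $R$ has a density. The fold averages have conditional variance $O\{\log n/(n\eta^2)\}=o(1)$. With Step 2 and (B.6), writing $\phi=(\phi_1,\phi_2)^\top$, we get in probability

$$\frac{F^\top F}n\to\mathbb E\phi\phi^\top,\qquad \frac{F^\top\xi}{\eta n}\to\mathbb E\phi m_1,\qquad \frac{F^\top(\varepsilon\xi)}{\eta n}\to\mathbb E\phi m_2.$$

So the sequence is regular and $\Lambda\to\operatorname{dist}(\mathsf Pm_2,\mathbb R\mathsf Pm_1)$, where $\mathsf P$ is the $L^2$ projection onto the span of $\phi_1$ and $\phi_2$. This limit tends to $I(\rho)^{1/2}$ as $\phi_k\to m_k$.

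The sequence in $\Theta$ was arbitrary, so Theorem 2 gives uniform convergence of the power for each fixed $\phi$. Letting $\phi_k\to m_k$ slowly enough completes the proof. ∎

### B.6 Proof of Theorem 5

**(a)** The level follows from Theorem 1. Here $r=N-p+1$, and $H$ is a uniformly distributed projection. Hence $H_{ii}\sim\mathrm{Beta}\{r/2,(p-1)/2\}$, which converges in $L^2$ to $\pi_0=1-1/\delta'$.

The variables $\tilde Y_i^4$ are uniformly integrable, so $\|F_k\|^2\le Cn$ with probability tending to one. The proof of (B.3) uses only that $\mathbb E_\xi\|F_k\|^2+\mathbb E_\xi\|J_k\|_F^2=O_P(n)$, which holds here. Since $J_1=I$ and $J_2=\operatorname{diag}(\tilde Y)$, it gives in probability

$$F^\top H\xi/n\to\pi_0(1,0)^\top,\qquad F^\top H(\varepsilon\xi)/n\to\pi_0(0,\sigma^2)^\top.$$

Thus $\|a\|\ge|F_1^\top H\xi|/(\sqrt n\|F_1\|)$ stays away from zero, and $\|c\|\le\|\varepsilon\xi\|/\sqrt n=O_P(1)$. The sequence is regular.

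Choose $z=o_P(1)$ so that $y=H(F_2-zF_1)$ is orthogonal to $\xi$. Then

$$\Lambda\ge\frac{y^\top(\varepsilon\xi)}{\sqrt n\,\|y\|}\ge\frac{\pi_0\sigma^2}{\sqrt C}-o_P(1),$$

and Theorem 2 applies.

**(b)** Fix $\beta_0$ and $\gamma_0$. For $u$ uniform on the unit sphere of $\mathbb R^p$ and $0<\vartheta<1$, put

$$\Omega_u=I-\vartheta uu^\top,\qquad \gamma_u=\gamma_0-\gamma_{0,j}u/u_j.$$

The triple $(\Omega_u,\beta_0,\gamma_u)$ satisfies $H_{0,j}$. Write $X=X^0\Omega_u^{1/2}$ with $X^0$ a standard Gaussian design. As $\vartheta\uparrow1$ with the dimensions fixed, both $X\gamma_u$ and $X\gamma_0$ converge to $X^0(I-uu^\top)\gamma_0$. Almost surely no entry of this vector equals $-1$. A scale family with a density is continuous in total variation, so replacing $\gamma_u$ by $\gamma_0$ changes the rejection probability by $o(1)$.

Let $L_u$ be the density of $X$ under $\Omega_u$ relative to $I$, and put $L=\mathbb E_uL_u$. With expectations under $(I,\beta_0,\gamma_0)$, the level constraint gives, as $\vartheta\uparrow1$,

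$$1-\alpha\le\mathbb E\{L(1-\mathcal T_n)\}+o(1)\le\{\mathbb EL^2\cdot\mathbb E(1-\mathcal T_n)\}^{1/2}+o(1).$$

We now use the standard second-moment calculation for spiked covariances (see Perry et al., 2018). Gaussian integration gives $\mathbb EL_uL_{u'}=\{1-\vartheta^2(u^\top u')^2\}^{-N/2}$. For independent $u$ and $u'$, $(u^\top u')^2\sim\mathrm{Beta}\{1/2,(p-1)/2\}$. Therefore, for every $\vartheta<1$,

$$\mathbb EL^2\le\frac{\mathrm B\{1/2,(p-1-N)/2\}}{\mathrm B\{1/2,(p-1)/2\}}\longrightarrow(1-\delta')^{-1/2},$$

where $\mathrm B$ is the beta function. The bound does not depend on $\beta_0$ or $\gamma_0$. Let $\vartheta\uparrow1$ and then $n\to\infty$. ∎

## C. Auxiliary lemmas

**Lemma 2** (Bellec and Zhang, 2021). *Let $z\sim N(0,I_N)$, and let $V:\mathbb R^N\to\mathbb R^N$ be locally Lipschitz. If the right side is finite, then*

$$\mathbb E\{z^\top V(z)-\operatorname{div}V(z)\}^2\le\mathbb E\|V(z)\|^2+\mathbb E\|\nabla V(z)\|_F^2.$$

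**Lemma 3** (compare Bellec, Shen and Zhang, 2022). *The map (2.2) satisfies*

$$\|F_k(y)-F_k(y')\|^2\le2\{F_k(y)-F_k(y')\}^\top(y-y').$$

*In particular, it is single-valued, monotone and 2-Lipschitz.*

*Proof.* Write $w=F_k(y)-F_k(y')$. Since $\psi_{\tau_k}$ is nondecreasing and 2-Lipschitz,

$$\|w\|^2/2\le w^\top(y-y')-w^\top X_{-j}\{\hat\beta_k(y)-\hat\beta_k(y')\}.$$

The subtracted term is nonnegative, because $X_{-j}^\top F_k(y)$ is a subgradient of the penalty at $\hat\beta_k(y)$. ∎

**Lemma 4.** *Assume (A4). Let the numbers $l_i,k_i$ satisfy $\sum_i(l_i^2+k_i^2)=O(1)$ and $\max_i(|l_i|+|k_i|)\to0$. Then the law of $(l_i+(1+k_i)\varepsilon_i)_{i\le n}$ is contiguous to that of $\varepsilon$, with log likelihood ratio*

$$\sum_i(l_i\ell_1+k_i\ell_2)(\varepsilon_i)-\frac12\sum_i\mathbb E(l_i\ell_1+k_i\ell_2)^2(\varepsilon_1)+o_P(1).$$

*Adding $\eta\xi$ with $n\eta^4\to0$ changes this law by $o(1)$ in total variation.*

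*Proof.* The first statement is the classical local asymptotic normality of a location-scale family with finite Fisher information; see van der Vaart (1998, Chapters 6–7).

For the second, let $f_t$ be the convolution of $f$ with $N(0,t)$. The heat equation and the Cauchy–Schwarz inequality give

$$\|\partial_t\sqrt{f_t}\|_2^2=\frac1{16}\int\frac{(f_t'')^2}{f_t}\le\frac1{16}\int\frac{(f'')^2}{f}.$$

So the squared Hellinger distance between $f_t$ and $f$ is $O(t^2)$. Take $t=\eta^2/(1+k_i)^2$ and sum over $i$. ∎

**Lemma 5.** *In the setting of Appendix B.5(a), $Q\to v_\phi$ in $L^2$.*

*Proof.* We use the cavity method (Talagrand, 2011; see Sáenz and Sur, 2026, for its use with regression posteriors). Let $\langle\cdot\rangle_-$ be the posterior given rows $3,\dots,n$, with mean $\hat\beta$. The true vector $\beta^0$ and two draws $\beta^1,\beta^2$ from this posterior are conditionally i.i.d. We have

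$$\|\beta^0-\hat\beta\|^2=\langle\|\beta^0-\beta^1\|^2\rangle_--\tfrac12\langle\|\beta^1-\beta^2\|^2\rangle_-,\tag{C.1}$$

where the brackets average over $\beta^1$ and $\beta^2$. By (A5) and polarization, the Gram matrix of the three vectors $(\beta^l-\hat\beta)/\sqrt n$ converges in probability to $\rho^2I_3$.

Hence the six variables $S_i^l=X_{i,-j}(\beta^l-\hat\beta)$, for $i=1,2$ and $l=0,1,2$, converge in law to independent $N(0,\rho^2)$ variables, independent of $(\varepsilon_1,\varepsilon_2)$. Put $R_i=\varepsilon_i+S_i^0$ and $\mathbf R=(R_1,R_2)$, so that $Y_i-X_{i,-j}\beta^l=R_i-S_i^l$.

For a bounded continuous function $A$, write $A_\rho$ for its convolution with $N(0,\rho^2I)$. Then

$$\mathbb E\{\langle A(\mathbf R-S^1)\rangle_--A_\rho(\mathbf R)\}^2=\mathbb E\prod_{l=1}^2\{A(\mathbf R-S^l)-A_\rho(\mathbf R)\}\to0.$$

The density $f$ is bounded, because $\int|f'|<\infty$. Apply the last display to the numerator and denominator in Bayes' formula. Since $f_\rho$ is positive and continuous and $\mathbf R$ is tight,

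$$\langle\phi(\varepsilon_1)\phi(\varepsilon_2)\rangle=\frac{\langle\prod_{i\le2}(\phi f)(R_i-S_i^1)\rangle_-}{\langle\prod_{i\le2}f(R_i-S_i^1)\rangle_-}=\bar\phi(R_1)\bar\phi(R_2)+o_P(1).$$

Here $\bar\phi=(\phi f)_\rho/f_\rho$ is the regression function of $\phi(\varepsilon_1)$ on $R$. In the same way, $\langle\phi(\varepsilon_1)\rangle=\bar\phi(R_1)+o_P(1)$. Exchangeability of the rows and boundedness of $\phi$ now give

$$\mathbb EQ=\mathbb E\langle\phi(\varepsilon_1)\rangle^2\to v_\phi,\qquad \mathbb EQ^2=\mathbb E\langle\phi(\varepsilon_1)\phi(\varepsilon_2)\rangle^2+O(1/n)\to v_\phi^2.$$

∎
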